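# The exact interpolation capacity of a class of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cao, Zhang and He proved that a network of $n+1$ normalized exponential neurons, centered at the nodes, interpolates any $n+1$ samples. We determine how far this can be improved when the centers, the output weights and the common parameter $A$ are all free. We prove that such a network changes sign at most $2n$ times along any line. It therefore cannot fit $2n+2$ alternating values at collinear nodes, even approximately. In every dimension $d\ge2$, we construct a network that interpolates any given $2n+1$ samples exactly, provided that $A$ is sufficiently large. The largest number of arbitrary samples that $n+1$ neurons can interpolate is thus $2n+1$ for $d\ge2$. For $d=1$ it is $n+1$.

*Keywords:* Neural networks; Interpolation; Free centers; Lower bound; Number of zeros

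## 1. Background and motivation

In what follows, $n$ and $d$ are positive integers, $|\cdot|$ is the Euclidean norm, and $\mathbb S^{d-1}$ is the unit sphere of $\mathbb R^d$. A *sample of size $m$* consists of $m$ pairs $(x_i,f_i)$ with distinct nodes $x_i\in\mathbb R^d$ and real values $f_i$. A function $N$ interpolates the sample *exactly* if $N(x_i)=f_i$ for all $i$, and *$\varepsilon$-approximately* if $|N(x_i)-f_i|<\varepsilon$ for all $i$. A function on a line has *at least $k$ sign changes* if it takes nonzero values of alternating signs at $k+1$ points, listed in order.

For $A>0$, let $\mathcal N^d_{n+1}(A)$ be the set of networks

$$
N(x)=\sum_{j=0}^n c_jg_j(x),\qquad g_j(x)=\frac{e^{-A|x-z_j|}}{\sum_{k=0}^ne^{-A|x-z_k|}},\tag{1}
$$

with arbitrary weights $c_j\in\mathbb R$ and centers $z_j\in\mathbb R^d$. Put $\mathcal N^d_{n+1}=\bigcup_{A>0}\mathcal N^d_{n+1}(A)$. We study the following problem.

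**Problem (Capacity).** What is the largest number $\kappa_d(n+1)$ such that every sample of that size in $\mathbb R^d$ is interpolated exactly by a member of $\mathcal N^d_{n+1}$?

The networks (1) were introduced by Cao, Zhang and He [1], who placed one center at each node. Their Theorem 1 shows that the interpolation matrix is invertible for large $A$, so that $\kappa_d(n+1)\ge n+1$. By the theory of positive definite functions [2], the matrix is in fact invertible for every $A>0$. One neuron per sample is also the count in the usual interpolation theorems for sigmoidal networks (see [3,4]).

Fewer neurons may suffice when the inner parameters depend on the values. Sontag [5] proved that $n+1$ continuous sigmoidal neurons, with a nonzero derivative at some point, interpolate any $2n+1$ samples with arbitrary precision. Madden and Thrampoulidis [6] obtained larger capacities for smooth activations and generic nodes. These results concern ridge functions and do not cover (1).

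A bound on the capacity follows from a bound on the number of zeros along a line. Sharp bounds of this kind are known for some other kernels. Kalai, Moitra and Valiant [7] obtained $2n$ zeros for $n+1$ univariate Gaussians with distinct variances, using the heat equation. Duan [8] and Oliveira [9] recently proved the conjecture of Gabrielov, Novikov and Shapiro on critical points of inverse-power potentials along a line.

The work closest to our lower bound is that of Binyamini, Kiro, Logunov, Novikov and Zakharov [10]. They showed that the Coulomb potential of $n+1$ charges has at most $2n$ zeros on a line on which it is not identically zero. Their work involves the Laplacian of the hyperbolic plane, and so precedes ours in applying an elliptic equation in two variables to such a count. The kernels in [8–10] are powers of polynomials, and $e^{-A|x-z|}$ is not of this form.

Two questions therefore arise.

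1. How many neurons of the form (1) are necessary when none of the parameters is restricted?
2. Is that number sufficient for exact interpolation of every sample?

We answer both. Section 2 describes the results. Section 3 bounds the number of zeros, and Section 4 constructs the interpolation networks. Section 5 deduces the capacity and a lower bound for the rate of convergence. Section 6 gives two examples, and Section 7 concludes.

## 2. The main results

The first result, Theorem 1 in Section 3, states that every $N\in\mathcal N^d_{n+1}$ has at most $2n$ sign changes along any line. On a line each neuron has three parameters: its weight, the projection of its center, and the distance of its center from the line. Counting parameters would thus leave room for about $3n$ samples. To obtain the smaller bound, we exchange the roles of nodes and centers. As a function of its center, a neuron satisfies an elliptic equation in a half-plane. We find an explicit conjugate function for it and apply the argument principle.

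The second result, Theorems 2 and 3 in Section 4, states that for $d\ge2$ every sample of size $2n+1$ is interpolated exactly by a member of $\mathcal N^d_{n+1}(A)$, once $A$ exceeds a threshold depending on the sample. All the centers are placed close to one point. The network then depends, in the limit, only on the directions in which the nodes are seen from that point. After the first neuron, each further neuron accounts for two directions.

Together these results give (Theorem 4)

$$
\kappa_d(n+1)=\begin{cases}n+1,&d=1,\\ 2n+1,&d\ge2.\end{cases}
$$

The same numbers hold if interpolation is required only with arbitrary precision. So the number of neurons in [1, Theorem 1] is optimal in one dimension. In every higher dimension, exactly $\lfloor m/2\rfloor+1$ neurons are needed to handle all samples of size $m$.

## 3. Zeros of the networks along a line

We identify $(a,b)\in\mathbb R^2$ with $\zeta=a+\mathrm ib$. The first lemma is the Stoïlow factorization theorem.

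**Lemma 1** (see [11, Chapter 5])**.** *Let $W$ be a complex-valued $C^1$ function on a disc, with $|W_{\bar\zeta}|\le k|W_\zeta|$ for a constant $k<1$. Then $W=h\circ\chi$, where $\chi$ is an orientation-preserving homeomorphism onto a plane domain and $h$ is holomorphic. In particular, unless $W\equiv0$, each zero of $W$ is isolated and has positive index.*

Here the index is the winding number of $W$ along a small positively oriented circle about the zero.

**Lemma 2.** *Let $t_0<\dots<t_k$ and $V(a)=\sum_{i=0}^kw_ie^{-|a-t_i|}$. If $V(t_i)\ne0$ for all $i$, then $V$ has at most $k$ zeros, and they are simple. For arbitrary real $w_i$, the function $V$ has at most $k$ sign changes.*

**Proof.** Assume that all $V(t_i)\neq0$. On $(-\infty,t_0]$ and $[t_k,\infty)$, the function $V$ is a nonzero multiple of $e^a$ and $e^{-a}$, respectively. On each $[t_i,t_{i+1}]$ it is a nontrivial combination of $e^a$ and $e^{-a}$. Such a combination has at most one zero, which is simple.

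In general, replace every $w_i$ by $w_i+s$. The assumption then holds for all but finitely many $s$, and any $k+1$ sign changes would persist for small $s$. $\square$

Now fix $t_0<\dots<t_{2n}$. On the half-plane $H=\{(a,b):b>0\}$, define

$$
r_i=\sqrt{(a-t_i)^2+b^2},\qquad s_i=r_i-(a-t_i)>0 .
$$

Let $E(s)=\int_s^\infty e^{-\tau}\tau^{-1}\,d\tau$ for $s>0$. For real coefficients $w_0,\dots,w_{2n},w_*$, put

$$
V=\sum_{i=0}^{2n}w_ie^{-r_i},\qquad P=e^{-a}V,\qquad Q=w_*+\sum_{i=0}^{2n}w_ie^{t_i}E(s_i),\qquad W=P+\mathrm iQ.\tag{2}
$$

The function $Q$ will serve as a conjugate of $P$. Pairing a solution of a planar elliptic equation with such a stream function is a classical device (see [12]).

**Lemma 3.** *If the $2n+2$ coefficients in (2) are not all zero, then $W$ has at most $n$ zeros in $H$.*

**Proof.** *Step 1. Every zero has positive index.* We have $\partial_as_i=-s_i/r_i$, $\partial_bs_i=b/r_i$ and $s_i(r_i+a-t_i)=b^2$. Hence

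$$
P_a=-\sum_iw_ie^{-a-r_i}\frac{r_i+a-t_i}{r_i},\qquad P_b=-\sum_iw_ie^{-a-r_i}\frac b{r_i},
$$

$$
Q_a=\sum_iw_i\frac{e^{a-r_i}}{r_i},\qquad Q_b=-\sum_iw_ie^{a-r_i}\frac{r_i+a-t_i}{b\,r_i}.
$$

With $\sigma=e^{2a}/b>0$, this means that $Q_b=\sigma P_a$ and $Q_a=-\sigma P_b$. Therefore

$$
W_{\bar\zeta}=\frac{1-\sigma}2(P_a+\mathrm iP_b),\qquad W_\zeta=\frac{1+\sigma}2(P_a-\mathrm iP_b).
$$

So Lemma 1 applies on every disc whose closure lies in $H$.

If $P\equiv0$, then $V(a,0)=\sum_iw_ie^{-|a-t_i|}$ vanishes identically. Its derivative jumps by $-2w_i$ at $t_i$, so all $w_i=0$ and $W=\mathrm iw_*\ne0$. Thus $W\not\equiv0$ in every case. Being real analytic, $W$ does not vanish identically on any disc. Its zeros are therefore isolated and have positive index.

*Step 2. Normalization.* Suppose that $W$ has at least $n+1$ zeros. Their indices are nonzero, so this remains true after any sufficiently small change of the coefficients. We may therefore assume that $w_*\ne0$ and that $V(t_i,0)\ne0$ for all $i$. Replacing $W$ by $-W$ if necessary, we also assume that $w_*>0$.

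*Step 3. The set $\Gamma=\{(a,b)\in H:P=0,\ Q\le0\}$ is bounded.* Otherwise there is a sequence in $\Gamma$ along which $\rho=\sqrt{a^2+b^2}\to\infty$ and $a/\rho\to\tau\in[-1,1]$. Along this sequence $r_i-\rho\to-\tau t_i$.

If $\tau<1$, then every $s_i\to\infty$, and so $Q\to w_*>0$. If $\tau=1$, then

$$
e^\rho V\longrightarrow\sum_iw_ie^{t_i}=e^{t_{2n}}V(t_{2n},0)\ne0 .
$$

Both conclusions contradict the definition of $\Gamma$.

*Step 4. The winding number.* Choose $R>\max_i|t_i|$ with $\Gamma\subset(-R,R)\times(0,R)$. By Lemma 2, the function $V(\cdot,0)$ has at most $2n$ zeros. They are simple and differ from the $t_i$. As $\delta\downarrow0$, we have $V(\cdot,\delta)\to V(\cdot,0)$ uniformly on $[-R,R]$, and in $C^1$ near each of these zeros. So for small $\delta$, the function $P(\cdot,\delta)$ has at most $2n$ zeros in $[-R,R]$, all simple. It passes from negative to positive values at no more than $n$ of them.

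The zeros of $W$ form a countable subset of $\Gamma$. We can therefore choose such a $\delta$ for which the rectangle $[-R,R]\times[\delta,R]$ has at least $n+1$ zeros in its interior and none on its boundary. By Step 1, the winding number of $W$ along the positively oriented boundary is at least $n+1$.

This winding number is also the signed number of crossings of the negative imaginary half-axis. By the choice of $R$, crossings occur only on the lower side, which is traversed with $a$ increasing. A crossing counts $+1$ if $P$ passes from negative to positive values, and $-1$ otherwise. So the winding number is at most $n$, a contradiction. $\square$

**Theorem 1.** *Let $N\in\mathcal N^d_{n+1}$, and let $\Lambda$ be a line in $\mathbb R^d$.*

1. *If no center lies on $\Lambda$, then $N$ either vanishes identically on $\Lambda$ or has at most $2n$ zeros there.*
2. *For arbitrary centers, $N$ has at most $2n$ sign changes along $\Lambda$.*
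3. *If all centers lie on $\Lambda$, then $N$ has at most $n$ sign changes along $\Lambda$.*

**Proof.** Parametrize $\Lambda$ by $t$, equal to $A$ times arc length. The denominator in (1) is positive, and the numerator becomes

$$
u(t)=\sum_{j=0}^nc_je^{-\sqrt{(t-a_j)^2+b_j^2}},\qquad b_j=A\operatorname{dist}(z_j,\Lambda).
$$

Suppose that all $b_j>0$. By merging equal terms and adding terms with coefficient zero, we may assume that the $n+1$ points $p_j=(a_j,b_j)\in H$ are distinct. Let $u$ vanish at $t_0<\dots<t_{2n}$, and use these points in (2). By Lemma 3, the real linear map

$$
\mathbb R^{2n+2}\to\mathbb C^{n+1},\qquad (w_0,\dots,w_{2n},w_*)\mapsto\big(W(p_0),\dots,W(p_n)\big),
$$

is injective. The two spaces have the same real dimension, so the map is also surjective. We can thus choose the coefficients so that $V(p_j)=c_j$ for all $j$. Then

$$
\sum_{j=0}^nc_j^2=\sum_{j=0}^nc_jV(p_j)=\sum_{i=0}^{2n}w_iu(t_i)=0 .
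$$

This proves part 1.

If $u$ had $2n+1$ sign changes, they would persist after a small increase of all the $b_j$. This would contradict part 1, so part 2 follows. Part 3 follows from Lemma 2. $\square$

## 4. Construction of interpolation networks

In this section $d\ge2$. A solution of a smooth system of equations is called *regular* if the Jacobian there has full row rank. We use a standard consequence of the inverse function theorem. If systems $S_\lambda$ converge in $C^1$ to a system $S$ near a regular solution of $S$, then for large $\lambda$ they have regular solutions converging to it.

For a point $z$ that is not a node, let $\xi_i=(x_i-z)/|x_i-z|$ be the direction of $x_i$ as seen from $z$. For $c_j\in\mathbb R$ and $v_j\in\mathbb R^d$, define

$$
F(\xi)=\frac{G(\xi)}{D(\xi)},\qquad G(\xi)=\sum_{j=0}^nc_je^{\langle v_j,\xi\rangle},\qquad D(\xi)=\sum_{j=0}^ne^{\langle v_j,\xi\rangle}.
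$$

We consider the system

$$
F(\xi_i)=f_i\quad\text{for all } i,\tag{3}
$$

in the unknowns $(c,v,z)$. It has the same regular solutions as the system $G(\xi_i)-f_iD(\xi_i)=0$.

**Lemma 4.** *Suppose that (3) has a regular solution $(c,v,z)$. Then there is $A^*$ such that, for every $A>A^*$, the sample is interpolated exactly by a member of $\mathcal N^d_{n+1}(A)$. The centers can be confined to any given neighborhood of $z$. If all $f_i=0$, the same conclusions hold for all values at the given nodes, with one $A^*$.*

**Proof.** Put $\eta=1/A$ and $z_j=z+\eta v_j$. Then

$$
A|x_i-z|-A|x_i-z_j|=\int_0^1\Big\langle v_j,\frac{x_i-z-s\eta v_j}{|x_i-z-s\eta v_j|}\Big\rangle\,ds .
$$

The right side is smooth in $(v_j,z,\eta)$ near $\eta=0$, where it equals $\langle v_j,\xi_i\rangle$. Multiply the numerator and denominator of $N(x_i)$ by $e^{A|x_i-z|}$. We see that $N(x_i)$ extends smoothly to $\eta=0$, with value $F(\xi_i)$.

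By the implicit function theorem, for all small $\eta>0$ every vector in a fixed neighborhood of $(f_i)$ is attained, with parameters near $(c,v,z)$. If $(f_i)=0$, multiplying the weights by a common factor then gives every vector. $\square$

Let $\Omega\subset\mathbb S^{d-1}$ have $2n$ points. A *chain* on $\Omega$ is a partition into pairs $\Omega_1,\dots,\Omega_n$, together with nonconstant affine functions $\ell_1,\dots,\ell_n$ such that

$$
\ell_j<0\ \text{on }\Omega_k\ (k<j),\qquad \ell_j=0\ \text{on }\Omega_j,\qquad \ell_j>0\ \text{on }\Omega_k\ (k>j).\tag{4}
$$

**Lemma 5.** *Every such $\Omega$ has a chain. As $\ell_1$ one may prescribe any nonconstant affine function that vanishes at two points of $\Omega$ and is positive at the others.*

**Proof.** The case $n=1$ is clear. For $n\ge2$, condition (4) itself forces the $\ell_j$ to be nonconstant.

Let $q,r$ be a closest pair in a finite set $Z\subset\mathbb S^{d-1}$. On the sphere, the affine function $h_Z(\xi)=1+\langle q,r\rangle-\langle q+r,\xi\rangle$ equals

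$$
\tfrac12\big(|\xi-q|^2+|\xi-r|^2-|q-r|^2\big).
$$

It therefore vanishes at $q,r$ and is positive on the rest of $Z$. If $\ell_1$ is not prescribed, take $\ell_1=h_\Omega$.

Suppose that $\ell_j$ has been chosen, with $j<n$. Let $T$ be the set of points not yet used, and let $p$ minimize $\ell_j$ on $T$. Put

$$
\ell(\xi)=\ell_j(\xi)-\ell_j(p)-s\big(1-\langle p,\xi\rangle\big),
$$

where $s\ge0$ is the largest number for which $\ell\ge0$ on $T$. Since $\ell_j(p)>0$, we have $\ell<0$ on $\Omega\setminus T$. The zero set $Z$ of $\ell$ in $T$ contains $p$ and at least one other point.

For small $\epsilon>0$, the function $\ell_{j+1}=\ell+\epsilon h_Z$ is negative on $\Omega\setminus T$. It vanishes at exactly two points of $T$ and is positive at the others. These two points form $\Omega_{j+1}$. $\square$

Given affine functions $\ell_1,\dots,\ell_n$, write

$$
L_0=0,\qquad L_j=\ell_1+\dots+\ell_j,\qquad L_j(\xi)=\langle e_j,\xi\rangle+\beta_j .
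$$

For a chain, (4) gives

$$
L_0<\dots<L_{j-1}=L_j>L_{j+1}>\dots>L_n\qquad\text{on }\Omega_j.\tag{5}
$$

We introduce a large parameter $\lambda$ so that only the dominant terms survive, as in Viro's patchworking [13]. Replace the unknowns $(c_j,v_j)$ by $(\gamma_j,u_j)$, where

$$
c_j=\gamma_je^{\lambda\beta_j},\qquad v_j=\lambda e_j+u_j .\tag{6}
$$

With $\psi_j(\xi)=\gamma_je^{\langle u_j,\xi\rangle}$, we then have $G=\sum_j\psi_je^{\lambda L_j}$. All limits of systems below are taken as $\lambda\to\infty$. They hold in $C^1$ on bounded sets of $(\gamma,u)$, since each discarded term is a fixed smooth function times a constant tending to zero.

Taking logarithms gives the following fact.

**(P)** If $q\ne r$, the map $(\gamma_j,u_j)\mapsto(\psi_j(q),\psi_j(r))$ takes every pair of nonzero values of equal sign. It has rank two wherever $\gamma_j\ne0$.

**Lemma 6.** *Let $\Omega\subset\mathbb S^{d-1}$ have $2n$ points. The system $F|_\Omega=0$ has a regular solution $(c,v)$ for which the gradient of $F$ along the sphere is nonzero at every point of $\Omega$.*

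**Proof.** Take a chain on $\Omega$ and use (6). Divide the equation $G(\xi)=0$ at $\xi\in\Omega_j$ by $e^{\lambda L_j(\xi)}$. By (5), the limit system is

$$
\psi_{j-1}+\psi_j=0\quad\text{on }\Omega_j,\qquad j=1,\dots,n.\tag{7}
$$

It has the solution $\gamma_j=(-1)^j$, $u_j=0$. Its Jacobian with respect to $(\gamma_j,u_j)$, $1\le j\le n$, is block triangular, and the diagonal blocks have rank two by (P). Hence the original system has regular solutions for large $\lambda$, converging to this one in the variables $(\gamma,u)$.

For these solutions and $\xi\in\Omega_j$,

$$
\lambda^{-1}e^{-\lambda L_j(\xi)}\nabla G(\xi)\longrightarrow(-1)^j(e_j-e_{j-1})=(-1)^j\nabla\ell_j .
$$

The hyperplane $\ell_j=0$ contains two points of the sphere, so it is not tangent to the sphere. Thus $\nabla\ell_j$ is not parallel to $\xi$. Since $\nabla F=\nabla G/D$ at a zero of $G$, the last assertion holds for large $\lambda$. $\square$

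**Theorem 2.** *Let $d\ge2$. Consider either $2n$ arbitrary nodes, or $2n+1$ nodes that are not all on one line. There is $A^*$, depending only on the nodes, such that for every $A>A^*$ all values at these nodes are interpolated exactly by members of $\mathcal N^d_{n+1}(A)$.*

*For $2n$ nodes, the centers can be confined to any given nonempty open set, on which $A^*$ then also depends.*

**Proof.** By Lemma 4, it suffices to find a regular solution of (3) with all $f_i=0$.

For $2n$ nodes, choose $z$ in the given open set and on no line through two nodes. The directions $\xi_i$ are then distinct, and Lemma 6 applies.

Now take $2n+1$ nodes, not all collinear. The Sylvester–Gallai theorem [14] states that a finite noncollinear set in the plane has a line containing exactly two of its points. Apply it to the nodes lying in a plane spanned by three noncollinear nodes. We obtain a line containing exactly two nodes, say $x_0$ and $x_1$.

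Choose $z$ on this line, outside the segment $[x_0,x_1]$, and on no other line through two nodes. Then $\xi_0=\xi_1$, while $\xi_1,\dots,\xi_{2n}$ are distinct. Lemma 6 gives a solution of (3) with zero values. The derivatives of $(F(\xi_i))_{i=0}^{2n}$ with respect to $(c,v)$ span the hyperplane

$$
\{y\in\mathbb R^{2n+1}:y_0=y_1\}.
$$

Let $\tau\ne0$ be the gradient of $F$ along the sphere at $\xi_0$, and move $z$ with velocity $\tau$. Since $\tau\perp\xi_0$, the direction $\xi_i$ moves with velocity $-\tau/|x_i-z|$ for $i=0,1$. So $F(\xi_i)$ changes at the rate $-|\tau|^2/|x_i-z|$. These two rates differ, because $|x_0-z|\ne|x_1-z|$. This derivative lies outside the hyperplane, and the solution is regular. $\square$

For $2n+1$ collinear nodes, Theorem 1 rules out the nontrivial vanishing network used in this proof. The construction will instead depend on the values.

**Theorem 3.** *Let $d\ge2$. For every sample of size $2n+1$ with collinear nodes, there is $A^*$ such that, for every $A>A^*$, the sample is interpolated exactly by a member of $\mathcal N^d_{n+1}(A)$.*

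**Proof.** We place the centers in a plane containing the nodes, so we may take $d=2$. Identify the plane with $\mathbb C$ so that the nodes are real numbers $x_0<\dots<x_{2n}$.

For $z$ in the upper half-plane, write $\xi_i=e^{\mathrm i\varphi_i}$ with $-\pi<\varphi_0<\dots<\varphi_{2n}<0$. We fix $z$ so that

$$
\varphi_{2n}-\varphi_0<\frac\pi2,\qquad \varphi_i+\varphi_l\ne\varphi_k+\varphi_{k+1}\quad(i<k,\ k+1<l).\tag{8}
$$

The first condition holds when $\operatorname{Im}z$ is large. For the second, note that $\varphi_i+\varphi_l-\varphi_k-\varphi_{k+1}$ is an argument of the nonconstant holomorphic function

$$
\frac{(x_i-z)(x_l-z)}{(x_k-z)(x_{k+1}-z)} .
$$

It therefore vanishes only on a closed nowhere dense set, and a suitable $z$ exists.

By Lemma 4, it suffices to find a regular solution of (3). Since $\sum_jg_j=1$, constant values are trivial, and we may add a constant to all values or change all their signs. For nonconstant values, at least one of Cases a, b and c below occurs. A general point of the circle is written $\xi=e^{\mathrm i\varphi}$.

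*Case a. The values are strictly monotone.* Following the idea of Sontag [5], we put every second node on a transition between two plateaus. Take the linear functions $\ell_j(\xi)=\sin(\varphi-\varphi_{2j-1})$, $1\le j\le n$, so that all $\beta_j=0$. With (6), the equations become

$$
\sum_{k=0}^n(\gamma_k-f_i)\,e^{\langle u_k,\xi_i\rangle}e^{\lambda L_k(\xi_i)}=0 .
$$

At $\xi_{2j}$ the largest $L_k$ is $L_j$ alone. At $\xi_{2j-1}$ the largest are $L_{j-1}$ and $L_j$. After division by the largest exponential, the limit system is

$$
(\gamma_j-f_{2j})e^{\langle u_j,\xi_{2j}\rangle}=0\quad(0\le j\le n),\qquad
\sum_{k=j-1}^{j}(\gamma_k-f_{2j-1})e^{\langle u_k,\xi_{2j-1}\rangle}=0\quad(1\le j\le n).
$$

Set $\gamma_j=f_{2j}$ and $u_0=0$. In each equation of the second group, the two coefficients are nonzero and have opposite signs. So we can solve successively for $u_1,\dots,u_n$.

At this solution, the first group has an invertible derivative in $\gamma$ and zero derivative in $u$. The second group is triangular in $u_1,\dots,u_n$, with nonzero diagonal blocks. The solution is therefore regular.

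*Preparation for Cases b and c.* In each case we select a pair $\Omega_1$ of directions, with angles $\mu\pm\alpha$, and put

$$
\ell_1(\xi)=\cos\alpha-\cos(\varphi-\mu).
$$

We also set aside one direction $p\notin\Omega_1$, in such a way that $\ell_1>0$ at all directions outside $\Omega_1\cup\{p\}$. By Lemma 5, $\ell_1$ extends to a chain on the $2n$ directions other than $p$. We multiply $\ell_2,\dots,\ell_n$ by a small $\epsilon>0$, which preserves (4).

By (8), $\langle e_1,\xi_i\rangle=-\cos(\varphi_i-\mu)<0$ for all $i$. So for small $\epsilon$ we have $\langle e_j,\xi_i\rangle<0$ for all $j\ge1$ and all $i$. Fixing $u_0=0$, we obtain

$$
\psi_0=\gamma_0,\qquad D(\xi_i)\to1\quad\text{for all }i.\tag{9}
$$

*Case b. Some $f_k$ with $0<k<2n$ is a strict local extremum.* We may assume that $f_k=0$ and $f_{k\pm1}>0$. Take $p=\xi_k$ and $\Omega_1=\{\xi_{k-1},\xi_{k+1}\}$.

Since $\ell_1(p)<0$, for small $\epsilon$ we have $L_j(p)<0$ for all $j\ge1$. By (5), the maximum of $L_0,\dots,L_n$ is zero on $\Omega_1$ and positive on $\Omega_j$ for $j\ge2$. Divide the equations $G-f_iD=0$ on $\Omega_j$ by $e^{\lambda L_j}$, and leave the equation at $p$ unchanged. By (9), the limit system is

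$$
\gamma_0=0,\qquad \gamma_0+\psi_1(\xi_{k\pm1})=f_{k\pm1},\qquad \psi_{j-1}+\psi_j=0\ \text{ on }\Omega_j\quad(j\ge2).
$$

By (P), we can solve successively for $\psi_1,\dots,\psi_n$, with all of $\gamma_1,\dots,\gamma_n$ nonzero. The Jacobian is block triangular with surjective diagonal blocks, so the solution is regular.

*Case c. Two consecutive values are equal.* We may assume that $f_k=f_{k+1}=0$. Take $\Omega_1=\{\xi_k,\xi_{k+1}\}$. By (8), the function $\ell_1$ takes distinct positive values at the remaining directions. Among the directions with $f_i\ne0$, let $p=\xi_l$ be the one where $\ell_1$ is smallest.

Put $\Phi=\max_jL_j$ and $h=\Phi(p)$. As $\epsilon\to0$, we have $\Phi(\xi_i)\to\ell_1(\xi_i)$ for every $i$. So for small $\epsilon$,

$$
\Phi(\xi_i)>h\qquad\text{whenever } f_i\ne0\text{ and } i\ne l.\tag{10}
$$

We claim that $L_j(p)=h$ for exactly one index $j=J$. A line meets the circle in at most two points, so the zeros of $\ell_j$ on the circle are precisely $\Omega_j$. In particular, $\ell_j(p)\ne0$. By (4), the arc $\{\ell_j\le0\}$ contains no zero of $\ell_{j+1}$, and $\ell_{j+1}$ is negative at its endpoints. Hence $\ell_j(p)<0$ implies $\ell_{j+1}(p)<0$. The sequence $L_j(p)$ thus increases strictly up to some index $J$ and decreases strictly afterwards, which proves the claim.

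In (6), we now take $c_j=\gamma_je^{\lambda(\beta_j-h)}$ instead, so that $G=\sum_j\psi_je^{\lambda(L_j-h)}$. Divide the equation $G(\xi_i)-f_iD(\xi_i)=0$ by $e^{\lambda(\Phi(\xi_i)-h)}$. For $i\ne l$, the term containing $f_i$ is either zero or tends to zero, by (9) and (10). The limit system therefore consists of (7) and the single equation

$$
\psi_J(p)=f_l .
$$

It has the solution $u_j=0$, $\gamma_j=(-1)^{j-J}f_l$. As in Lemma 6, the equations (7) have full rank there. Multiplying all the $\gamma_j$ by a common factor preserves (7) and changes $\psi_J(p)$ at a nonzero rate. So the whole system has full rank, and the proof is complete. $\square$

## 5. The capacity and the rate of convergence

**Theorem 4.** *We have $\kappa_1(n+1)=n+1$, and $\kappa_d(n+1)=2n+1$ for every $d\ge2$. Moreover, let $k=\kappa_d(n+1)$, and let $x_0,\dots,x_k$ be any distinct nodes listed in order on a line. Then*

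$$
\max_{0\le i\le k}|N(x_i)-(-1)^i|\ge1\qquad\text{for every } N\in\mathcal N^d_{n+1}.\tag{11}
$$

*In particular, the capacity is unchanged if only $\varepsilon$-approximate interpolation, for every $\varepsilon>0$, is required.*

**Proof.** Put $k=n+1$ if $d=1$, and $k=2n+1$ if $d\ge2$. Every sample of size $k$ can be interpolated exactly. This follows from [1, Theorem 1] in the first case, and from Theorems 2 and 3 in the second.

A network violating (11) would have at least $k$ sign changes along the line. This contradicts part 3 of Theorem 1 if $d=1$, and part 2 if $d\ge2$. $\square$

For a Hölder continuous function of exponent $\alpha$ on an interval, Theorem 3 of [1] gives the error $O(n^{-\alpha})$. Inequality (11) shows that this order is optimal over the class, even with free weights and with centers in a space of higher dimension.

**Corollary 1.** *Let $I\subset\mathbb R^d$ be a segment of length $|I|>0$, and let $0<\alpha\le1$. For each $n$ there is a function $f$ on $I$ with $|f(x)-f(y)|\le|x-y|^\alpha$ such that*

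$$
\max_{x\in I}|f(x)-N(x)|\ge\frac12\left(\frac{|I|}{\kappa_d(n+1)}\right)^{\alpha}\qquad\text{for every } N\in\mathcal N^d_{n+1}.
$$

**Proof.** Divide $I$ into $\kappa_d(n+1)$ pieces of equal length $h$. Let $f$ be piecewise linear, with the values $(-1)^ih^\alpha/2$ at the division points. Then

$$
|f(x)-f(y)|\le\min\{h^{\alpha-1}|x-y|,\ h^\alpha\}\le|x-y|^\alpha .
$$

Now apply (11) to the network $2h^{-\alpha}N$. $\square$

## 6. Examples

**Example 1.** For $d\ge2$, the bound $2n$ in Theorem 1 is attained for every $A>0$. Take the nodes $(\pm t_i,0)$ with $0=t_0<\dots<t_n$, and the centers $(0,b_j)$ with $0\le b_0<\dots<b_n$. By symmetry, interpolation of even values reduces to a linear system with the matrix

$$
\mathbf M=\Big(e^{-A\sqrt{t_i^2+b_j^2}}\Big)_{i,j=0}^n .
$$

We have $e^{-A\sqrt s}=\int_0^\infty e^{-s\tau}w(\tau)\,d\tau$, where $w(\tau)=\frac{A}{2\sqrt\pi}\tau^{-3/2}e^{-A^2/(4\tau)}>0$. The composition formula for determinants [15] gives

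$$
\det\mathbf M=\int_{0<\tau_0<\dots<\tau_n}\det\big(e^{-t_i^2\tau_k}\big)\det\big(e^{-b_j^2\tau_k}\big)\prod_{k=0}^nw(\tau_k)\,d\tau_k .
$$

Both determinants under the integral have the strict sign $(-1)^{n(n+1)/2}$, so $\det\mathbf M>0$. The network with the values $(-1)^i$ at $(\pm t_i,0)$ therefore exists, and it has $2n$ sign changes.

For instance, take $A=\ln2$, $z_0=(0,0)$ and $z_1=(0,3)$. Then $(g_0,g_1)$ equals $(8/9,1/9)$ at the origin and $(2/3,1/3)$ at $(\pm4,0)$. The network $-2g_0+7g_1$ takes the values $1,-1,1$ at these three collinear nodes. No network of two neurons with centers on the line of the nodes can do so.

**Example 2.** The gain of a factor of two depends on the choice of activation in [1]. Replace the distances in (1) by their squares. Along a line, the numerator is then a positive function times a combination of at most $n+1$ real exponentials $e^{a_jt}$. By Rolle's theorem it has at most $n$ sign changes. So normalized Gaussian networks with a common width need one neuron per sample in the worst case, in every dimension.

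## 7. Conclusion

We have determined the interpolation capacity of the networks of Cao, Zhang and He with free centers. In one dimension their number of neurons cannot be reduced. In every higher dimension, $n+1$ neurons interpolate any $2n+1$ samples exactly, and there are $2n+2$ samples that they cannot interpolate even approximately.

The lower bound holds for all weights, all centers and all $A>0$. It concerns the worst placement of the nodes, and we make no claim of optimality for nodes in general position. The construction requires $A$ to be large in terms of the sample, and it gives no uniform bound on the weights. The capacity for a fixed value of $A$, or for bounded weights, is not determined here.
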